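# How Few Regressions Does Inverse Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In maximum-entropy inverse reinforcement learning (IRL), a reward normalized by a reference policy $\mu$ can be recovered by estimating the behavior policy $\pi$ and then running a sequence of regressions. The GenPQR method uses of order $\log n/(1-\gamma)$ successive regressions to reach the root-$n$ rate. We determine how many rounds of regression are needed when the $n$ observed transitions form trajectories. Under coverage and a completeness condition satisfied by low-rank MDPs, the optimal error after $R$ rounds is
$$
n^{-\min\{1/2,\;R\beta\}+o(1)},
$$
where $\beta$ is the largest number in $(0,1/2]$ with $\beta D_{1/(1-\beta)}(\mu\|\pi)\le\log(1/\gamma)$ and $D$ is the Rényi divergence. The root-$n$ exponent therefore takes exactly $\lceil 1/(2\beta)\rceil$ rounds. This number does not grow with $n$, and it is asymptotic to $\mathrm{KL}(\mu\|\pi)/\{2(1-\gamma)\}$ as $\gamma\to1$ when $\mu\neq\pi$. Our algorithm runs $O(\log n)$ least-squares fits per round. Our lower bound holds for every state-independent pair $(\mu,\pi)$, even if the learner knows $\pi$ and makes polynomially many exact regression calls per round. Under ordinary Bellman completeness, we also show that $O(\log\log n)$ regressions in total suffice.

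## 1 Introduction

Observed choices determine an agent's reward only up to potential-based shaping. Dynamic discrete-choice models and maximum-entropy IRL [3, 4, 5] therefore need a normalization, such as a known reward for one anchor action [2]. Van der Laan, Kallus, and Bibaut [1] treat all normalizations that fix the average reward under a reference policy $\mu$ at each state. Their method, Generalized Policy-to-$Q$-to-Reward (GenPQR), fits a classifier for the behavior policy $\pi$ and then evaluates $\mu$ by fitted $Q$-evaluation (FQE).

The appeal of this reduction is that it asks only for supervised learning and "a few regressions." Each regression, however, waits for the previous one, and the iteration error after $R$ of them is of order $\gamma^R$. The count needed for a root-$n$ guarantee grows with the sample size, and its leading term is the same for every normalization. We ask how small this count can be.

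The answer depends on the form of the data. For isolated transitions, the count in [1] cannot be improved to leading order. Demonstrations usually come as trajectories, however, as they do in the experiments of [1]. A single regression can then look several steps ahead, for as long as the expert's actions resemble those of $\mu$. We find the exact value of this extra reach.

**Our contributions.** First, we identify the optimal rate for every fixed number of rounds (Theorem 1). Each round adds the same amount $\beta$ to the exponent until it reaches $1/2$. For an anchor action taken with probability $p$, the root-$n$ exponent is attainable in $R$ rounds if and only if $\gamma^{2R}\le p$.

Second, we give an algorithm that attains this rate. It splits the $Q$-function into terms and computes each term by its own chain of at most $R$ regressions. Its finite-sample bound allows state-dependent policies, an estimated behavior policy, and approximation error (Theorem 2). A sequential variant uses $O(\log\log n)$ regressions under the coverage condition of [1] and Bellman completeness (Theorem 3).

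Third, we prove the matching lower bound for all randomized learners that access their function class through regression (Theorem 4). The learner may choose any labels and weights, and its computation between rounds is unlimited.

### 1.1 Related Work

**Normalized reward recovery.** We take the identification formula from [1], which extends DeepPQR [2]. Later work studies efficient inference [6], reward transfer [7], and statistical rates for entropy-regularized IRL [8, 9]. To our knowledge, the tradeoff between sample size and regression rounds has not been determined for IRL or for off-policy evaluation from trajectories.

**Multi-step value estimation.** Importance-weighted multi-step targets are classical [11], and our error propagation follows [10]. Kearns and Singh [12] proposed shortening the lookahead as learning proceeds, and [13] uses such a schedule in practice. Algorithm 2 is an off-policy schedule of this kind. Romoff et al. [14] split a value function across time scales and give each part its own lookahead. Yu, Mahmood, and Sutton [15] use Bellman equations at stopping times to keep off-policy traces bounded. Algorithm 1 builds on these last two ideas. What is new is the way the terms are cut into $R$ pieces, and the proof that the resulting rate is optimal.

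**Importance sampling over long horizons.** The exponential cost of trajectory weights is well known [17], as is the role of the KL divergence in importance sampling [18]. For $R=1$, our exponent is the familiar one for estimating a mean with $1/(1-\beta)$ moments [19]. Hu and Wager [20] obtain polynomial rates from a related tradeoff between overlap and mixing in partially observed processes. The exponential tilt in our proofs is the one used for first-passage probabilities [16].

**Lower bounds on iterations.** Geometric lower bounds for value iteration are known under a span condition on the iterates [21, 22]. Recent work gives lower bounds for matrix–vector algorithms [23] and for communication rounds in distributed dynamic programming [24]. These models do not give the learner trajectories, and our upper bound shows that their logarithmic dependence on accuracy disappears when it has them. Golowich, Moitra, and Rohatgi [25] study the limits of regression oracles for exploration. Our construction hides a latent state among many observations, as in [26, 27], and reveals information round by round, as in parallel optimization [28].

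## 2 Problem Setup

Consider an MDP with states $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $x=(s,a)$. For a policy $\eta$, write $(\eta h)(s)=\sum_a\eta(a\mid s)h(s,a)$. The behavior policy $\pi$ is positive, and $u^\star=\log\pi$ is bounded.

**The normalized reward.** Fix a known policy $\mu$ and a known bounded state function $g$, and put $f=u^\star-g$. By Theorem 1 of [1], the unique bounded reward that induces $\pi$ in the maximum-entropy model and satisfies $\mu r=g$ is
$$
r^\star=Q^\star-\mu Q^\star+g,\qquad\text{where}\quad Q^\star=f+\gamma P\mu Q^\star. \tag{1}
$$

**Data and coverage.** A trajectory of length $L$ is a sequence $x_0,\dots,x_L$ generated by $\pi$ and $P$ from $x_0\sim\nu_\pi:=\rho\otimes\pi$, where $\rho$ is a distribution over states. We observe independent trajectories of positive lengths that sum to $n$. Errors are measured in the norm $\|\cdot\|$ of $L^2(\nu_\pi)$. Define
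$$
C_{\mu/\pi}=\sup_{s,a}\frac{\mu(a\mid s)}{\pi(a\mid s)},\qquad
C_\eta=\sup_{k\ge0}\left\|\frac{d\{\nu_\pi(P\eta)^k\}}{d\nu_\pi}\right\|_\infty .
$$
The coverage constant of [1] is
$$
C_{\rm cov}=C_{\mu/\pi}\left\|\frac{dd_\mu}{d\rho}\right\|_\infty\left\|\frac{d(\nu_\pi P)}{dd_\mu}\right\|_\infty,
$$
where $d_\mu$ is a stationary state distribution under $\mu$. It is shown there that $C_\mu\le C_{\rm cov}$.

**Function classes.** A class $\mathcal F_0$ is *Bellman complete* if it is closed under $\mathcal Th=f+\gamma P\mu h$. A class $\mathcal F$ of functions bounded by one is *transition complete* if it contains $P\varphi$ for every state function with $\|\varphi\|_\infty\le1$. In a low-rank MDP, the functions that are bounded by one and linear in some candidate feature map form such a class, provided the true feature map is a candidate.

If $\mathcal F$ is transition complete and $B\ge\|f\|_\infty$, then $\{0\}\cup(f+HB\mathcal F)$ is Bellman complete, because $\gamma(1+H)\le H$. We write $\mathcal N(\mathcal F,\epsilon)$ for the smallest size of a sup-norm $\epsilon$-net contained in $\mathcal F$.

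**Rounds of regression.** The learner accesses $\mathcal F$ only through an oracle. A *call* submits a continuous loss $\mathcal L_s:\mathbb R^{\mathcal A}\to\mathbb R$ for each of finitely many states. The oracle returns, as a complete function, a minimizer of
$$
\sum_s\mathcal L_s\bigl(h(s,\cdot)\bigr)\quad\text{over }h\in\mathcal F .
$$
This includes weighted least squares with arbitrary labels. We assume that minimizers exist, and the rule for breaking ties is part of the instance. A *round* is a set of calls submitted together. It may depend in any way on the data and on earlier answers.

**Main problem:** Find the smallest error $\|\hat r-r^\star\|$ that can be guaranteed with $n$ transitions and $R$ rounds.

## 3 From the normalization to the number of rounds

### 3.1 The exponent of a normalization

For $\alpha>1$, let $D_\alpha(\mu\|\pi)=\sup_s\frac1{\alpha-1}\log\sum_a\mu(a\mid s)^\alpha\pi(a\mid s)^{1-\alpha}$. Define
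$$
\beta=\max\bigl\{b\in(0,\tfrac12]:\ b\,D_{1/(1-b)}(\mu\|\pi)\le\log(1/\gamma)\bigr\},\qquad \alpha=\frac1{1-\beta}. \tag{2}
$$
The set is nonempty because every Rényi divergence is at most $\log C_{\mu/\pi}$. Equivalently, $\alpha$ is the largest number in $(1,2]$ such that
$$
\sum_a\pi(a\mid s)\left(\frac{\gamma\mu(a\mid s)}{\pi(a\mid s)}\right)^{\alpha}\le1\quad\text{for all }s. \tag{3}
$$

### 3.2 The optimal rate

To state an exact result, fix $\gamma$ and a state-independent pair $(\mu,\pi)$. Call an instance with finitely many states *$C$-regular* at sample size $n$ if:

- $\|g\|_\infty\le1$;
- $C_{\rm cov}\le C$, and $C_\eta\le C$ for every policy $\eta$;
- $\mathcal F$ is transition complete, and $\log\mathcal N(\mathcal F,1/n)\le C\log^2n$.

The learner knows $(\mathcal S,\gamma,\mu,g,\pi,\rho)$ and chooses the trajectory lengths in advance. An exponent $\kappa$ is *attainable in $R$ rounds* if the following holds for every $C$ and all large $n$. Some learner with $R$ rounds and at most $n$ calls has $\|\hat r-r^\star\|\le n^{-\kappa}$ with probability at least $0.9$ on every $C$-regular instance.

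**Theorem 1 (Optimal rate with $R$ rounds).** *For every $R\ge1$, the supremum of the exponents attainable in $R$ rounds is $\min\{1/2,R\beta\}$.*

The root-$n$ exponent thus needs exactly $R^\star=\lceil1/(2\beta)\rceil$ rounds. Three cases follow from (2).

- **Anchor actions.** If $\mu$ is a point mass on an action that $\pi$ takes with probability $p$, then every $D_\alpha$ equals $\log(1/p)$. Hence $R^\star=\lceil\log p/(2\log\gamma)\rceil$. For $\gamma=0.9$ and $p=0.16$, this is nine rounds.
- **Normalizations close to behavior.** One round suffices exactly when $\gamma^2\{1+\chi^2(\mu\|\pi)\}\le1$. This includes the choice $\mu=\pi$ used for data fusion in [1].
- **Long horizons.** If $\mu\ne\pi$ and $\gamma\to1$, then $\beta\to0$ and $D_\alpha\to\mathrm{KL}(\mu\|\pi)$. Hence $R^\star\sim H\,\mathrm{KL}(\mu\|\pi)/2$.

## 4 A generic algorithm

The idea is easiest to see for an anchor action. Expand $Q^\star=\sum_i\gamma^i(P\mu)^if$, and compute the $i$th term by $R$ regressions that each advance $i/R$ steps. Each regression relies on stretches of $i/R$ consecutive anchor actions, and the data contain about $np^{i/R}$ of these. The error in the $i$th term is then about $\gamma^ip^{-i/(2R)}/\sqrt n$. When $\gamma^{2R}<p$, these errors sum to order $n^{-1/2}$. For a general $\mu$, we measure progress by the growth of the importance weight instead of by time.

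Let $\hat u=\log\hat\pi$ be fitted on separate data, and treat it as fixed. Put $\hat f=\hat u-g$, and let $B\ge1$ bound both $|f|$ and $|\hat f|$. Along a trajectory, define
$$
Z_k=\prod_{l=1}^k\frac{\gamma\mu(a_l\mid s_l)}{\pi(a_l\mid s_l)},\qquad
\hat Z_k=\prod_{l=1}^k\frac{\gamma\mu(a_l\mid s_l)}{\hat\pi(a_l\mid s_l)} .
$$
Write $\mathbb E_x$ for expectation over an infinite behavior trajectory with $x_0=x$. Then $Q^\star(x)=\mathbb E_x\sum_{k\ge0}Z_kf(x_k)$.

**Two clocks.** A clock is a sequence of stopping times $0=\sigma_0,\sigma_1,\sigma_2,\dots$, possibly infinite, together with constants $\theta$, $\Lambda$, and $\bar C$. Let $L$ be the length of the observed trajectories.

- The *unit clock* has $\sigma_j=j$, with $\theta=\gamma$, $\Lambda=\max\{C_{\mu/\pi},\gamma^{-2}\}$, and $\bar C=C_\mu$.
- The *ladder clock* with parameter $\tau\ge e$ ticks whenever $\underline Z_k:=e^{-k/L}\hat Z_k$ has grown by a factor $\tau$:
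$$
\sigma_{j+1}=\inf\{k>\sigma_j:\underline Z_k\ge\tau\underline Z_{\sigma_j}\}.
$$
It has $\theta=\tau^{1-\alpha}$, $\Lambda=C_{\mu/\pi}\tau^\alpha$, and $\bar C=\max\{C_\mu,C_{\mu_\alpha}\}$, where $\mu_\alpha$ is the policy proportional to $\mu^\alpha\pi^{1-\alpha}$.

Each tick shrinks a term by a factor $\theta$ and increases its normalized weight by at most a factor $\Lambda$. We call $b=\log(1/\theta)/\log\Lambda$ the *exponent of the clock*. For the unit clock it is
$$
\beta_0:=\min\left\{\frac12,\ \frac{\log(1/\gamma)}{\log C_{\mu/\pi}}\right\},
$$
which equals $\beta$ for anchor normalizations. For the ladder clock, $b\to\beta$ as $\tau\to\infty$.

Define
$$
Ah(x)=\theta^{-1}\mathbb E_x\bigl[Z_{\sigma_1}h(x_{\sigma_1});\sigma_1<\infty\bigr],\qquad
q_i(x)=\frac{1}{HB\theta^i}\,\mathbb E_x\sum_{k\ge1}Z_kf(x_k)1\{\sigma_i\le k<\sigma_{i+1}\}.
$$
The clock restarts at each tick. The strong Markov property therefore gives, for $I\ge0$,
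$$
q_{i+j}=A^jq_i\quad(i\ge1),\qquad
Q^\star=f+HB\sum_{i=0}^I\theta^iq_i+\theta^{I+1}A^{I+1}Q^\star. \tag{4}
$$
We estimate $q_j$ and $A^jh$ by regressing the following labels on $x_0$:
$$
Y_j=\frac1{HB\theta^j}\sum_{k=1}^L\hat Z_k\hat f(x_k)1\{\sigma_j\le k<\sigma_{j+1}\},\qquad
Y_j[h]=\theta^{-j}\hat Z_{\sigma_j}h(x_{\sigma_j})1\{\sigma_j\le L\}.
$$

Both algorithms below use least squares, with a fresh batch of $m$ trajectories in each round. They use $RmL$ transitions in all.

> **Algorithm 1: Parallel GenPQR**
>
> **Input:** $\hat u$, a clock, a class $\mathcal F$, a number of rounds $R$, and a complexity bound $d\in[1,m]$.
>
> 1. Set $I=R\lfloor\log(m/d)/\log\Lambda\rfloor$. Split each $i\in\{1,\dots,I\}$ into $\min\{i,R\}$ positive integer pieces $j_1,j_2,\dots$, each at most $\lceil i/R\rceil$. Give $i=0$ the single piece $j_1=0$.
> 2. In round $1$, for all $i$ at once, let $\hat q_i\in\mathcal F$ be the fit to $Y_{j_1}$.
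> 3. In round $t=2,\dots,R$, for all $i$ that have a $t$th piece, replace $\hat q_i$ by the fit to $Y_{j_t}[\hat q_i]$.
>
> **Output:** $\hat r=\hat Q-\mu\hat Q+g$, where $\hat Q=\hat f+HB\sum_{i=0}^I\theta^i\hat q_i$.

If only one regression can run at a time, we use a single chain. Errors made early in the chain are discounted by the later steps, so early regressions can afford a longer lookahead.

> **Algorithm 2: GenPQR with shrinking lookahead**
>
> **Input:** $\hat u$ and a class $\mathcal F_0$.
>
> 1. Set $k_0=0$ and $k_t=\min\{L,\ k_{t-1}+1+\lfloor2\beta_0k_{t-1}\rfloor\}$. Let $R$ be the first index with $k_R=L$. Set $\hat Q=0$.
> 2. For $t=R,R-1,\dots,1$, put $j=k_t-k_{t-1}$ and replace $\hat Q$ by the fit in $\mathcal F_0$ to $\sum_{k=0}^{j-1}\hat Z_k\hat f(x_k)+\hat Z_j\hat Q(x_j)$.
>
> **Output:** $\hat r=\hat Q-\mu\hat Q+g$.

## 5 Theoretical Guarantees

### 5.1 Finite-sample bound with a fixed number of rounds

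In the upper bounds, $\mu$ and $\pi$ may depend on the state, and $c$ denotes an absolute constant.

**Assumption 1 (Trajectory length and policy consistency).** *We have $m\ge3$, $L\ge H\log m$, and $\|\hat u-u^\star\|_\infty\le1/L$.*

With $L\asymp H\log n$, this asks only for logarithmic accuracy in the sup norm. The policy error enters the bounds through its $L^2$ norm. We measure approximation error by
$$
\varepsilon_{\mathcal F}=\sup_y\inf_{h'\in\mathcal F}\|y-h'\|,
$$
where $y$ ranges over the functions $q_j$ with $j\ge0$ and $A^jh$ with $j\ge1$ and $h\in\mathcal F$.

**Theorem 2 (Parallel GenPQR).** *Suppose Assumption 1 holds, $\mathcal F$ is bounded by one, and $\log\mathcal N(\mathcal F,1/m)+\log(4R^2L/\delta)\le d\le m$ for some $\delta\in(0,1)$. Run Algorithm 1 with either clock, and let $b$ be its exponent. With probability at least $1-\delta$,*
$$
\|\hat r-r^\star\|\le c\sqrt{C_{\mu/\pi}}\,HBR^2L^3\bar C^{3/2}
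\left\{\Lambda\Bigl(\frac dm\Bigr)^{\min\{1/2,\,Rb\}}+\varepsilon_{\mathcal F}+\|\hat u-u^\star\|\right\}.
$$
*The algorithm makes at most $2RL$ calls per round. If $\mathcal F$ is transition complete, then $\varepsilon_{\mathcal F}=0$.*

**Discussion.** With the unit clock, the coverage condition of [1] is enough, and transition completeness can be weakened. Let $\mathcal F_0$ be Bellman complete and contain $0$. Let $\mathcal F$ consist of all scalar multiples of differences $h-h'$, with $h,h'\in\mathcal F_0$, that are bounded by one. Since $f=\mathcal T0$ and $\gamma P\mu(h-h')=\mathcal Th-\mathcal Th'$, we again have $\varepsilon_{\mathcal F}=0$.

If $\mathcal F_0$ lies in a union of $J$ linear spaces of dimension $d_0$, then $\log\mathcal N(\mathcal F,1/m)\le2\log J+2d_0\log(3m)$. For nonparametric $\mathcal F_0$, the rescaled class can be much larger. The next result uses $\mathcal F_0$ itself.

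### 5.2 Finite-sample bound with one regression at a time

**Theorem 3 (Shrinking lookahead).** *Suppose Assumption 1 holds. Let $\mathcal F_0$ be Bellman complete, contain $0$, and be bounded by $V\ge HB$. Algorithm 2 makes*
$$
R\le2+\frac{\log L}{\log(1+2\beta_0)}
$$
*regressions. Put $d=\log\mathcal N(\mathcal F_0,2V/m)+\log(3R/\delta)$. With probability at least $1-\delta$,*
$$
\|\hat r-r^\star\|\le c\sqrt{C_{\mu/\pi}}\,RV\left\{\sqrt{\frac{C_\mu\Lambda d}{m}}+HC_\mu\|\hat u-u^\star\|\right\},
\qquad\Lambda=\max\{C_{\mu/\pi},\gamma^{-2}\}.
$$

With $L=\lceil H\log n\rceil$, this gives the root-$n$ rate, up to logarithms, from $O(\log\log n)$ regressions.

### 5.3 Lower bound

**Theorem 4 (Lower bound).** *Fix $\gamma$, a state-independent pair $(\mu,\pi)$, and $R\ge1$. Consider any randomized learner that knows $(\mathcal S,\gamma,\mu,g,\pi,\rho)$, observes $n\ge2$ transitions, and makes at most $T\ge1$ calls in $R$ rounds. In each part below, the instance has finitely many states, $\|g\|_\infty\le1$, a distribution $\rho$ that is stationary under $\pi$, and a transition-complete class $\mathcal F$.*

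*(a) Suppose $\beta<1/2$, and let $b>\beta$. There are $c_0,C>0$, depending only on $(\gamma,\mu,\pi,R,b)$, with the following property. Whatever the trajectory lengths, some instance has $C_{\rm cov}\le C$, $\sup_\eta C_\eta\le C$, $\log\mathcal N(\mathcal F,1/n)\le C\log n\log(nT)$, and*
$$
\mathbb P\left(\|\hat r-r^\star\|\ge c_0\,n^{-Rb}/\sqrt{\log n}\right)\ge0.9 .
$$
*For an anchor normalization, this holds with $b=\beta$ and $C_{\rm cov}=C_{\mu/\pi}$.*

*(b) Suppose all trajectories have length one, and let $\pi_{\min}=\min_a\pi(a)$. Some instance has $C_{\rm cov}=C_{\mu/\pi}$, $\log\mathcal N(\mathcal F,1/n)\le cR|\mathcal A|\log(nRT)$, and*
$$
\mathbb P\left(\|\hat r-r^\star\|\ge\tfrac12\gamma^{R+1}\sqrt{\pi_{\min}/(R+2)}\right)\ge0.9 .
$$

**Proof sketch.** A hidden bit travels through a sequence of layers, and its effect on the last layer determines the reward in the first. Each layer encodes the bit with its own key, and the class contains this key among many decoys. The oracle is unlikely to return a true key until the data link it to one that is already available. We erase the bit unless the recent actions are typical of $\mu_\alpha$. Links in the data are then short, and each round crosses only a distance over which the signal falls by about $n^{-\beta}$.

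**Comparison to GenPQR with FQE.** Part (b) shows that the root-$n$ rate from isolated transitions needs $(1-o(1))\log n/\{2\log(1/\gamma)\}$ rounds. The iteration count of [1] is therefore optimal in its own data model. With trajectories, Theorem 2 replaces $\log n$ in this count by $\log C_{\mu/\pi}$ using the unit clock, and by $D_\alpha(\mu\|\pi)$ using the ladder clock. Part (a) shows that no further reduction is possible.

**Conclusion.** With trajectories, the number of rounds needed for reward recovery is set by the discount and by the divergence between the normalization and the behavior policy. Four limitations remain.

- Our upper bounds have larger polynomial factors in $H$, $\log n$, and coverage than FQE, and they use Assumption 1.
- For general $\mu$, the exact exponent is established under transition completeness, and the constant $C$ in Theorem 4(a) grows as $b\downarrow\beta$.
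- We determine the number of rounds exactly, but place the total number of calls only between $R^\star$ and $O(\log\log n)$.
- The lower bound does not cover methods that inspect the class directly or optimize a loss coupling $s$ and $s'$, such as minimax Bellman methods.

## Lay summary

One way to learn what a decision-maker values is to train a series of prediction models, each built on the one before. We work out how long this series must be. If the records follow the decision-maker over time, a fixed number of stages is enough to make nearly full use of a dataset of any size. That number is small when the analyst's reference behavior resembles the observed behavior, and large when it does not. No method built from such prediction steps can always manage with fewer.

## Appendix A: Upper Bounds

### A.1 Technical Lemmas

Write $\Delta=\hat u-u^\star$, so that $\hat Z_k=Z_k\exp\{-\sum_{l=1}^k\Delta(x_l)\}$. Assumption 1 gives $\gamma^L\le1/m$ and $H\le L$. It also gives, for $k\le L$,
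$$
\hat Z_k\le eZ_k,\qquad|\hat Z_k-Z_k|\le2Z_k\sum_{l=1}^k|\Delta(x_l)|. \tag{5}
$$
At all times, each one-step factor of $\underline Z$ is at most the corresponding factor of $Z$. By (1) and Jensen's inequality, both algorithms satisfy
$$
\|\hat r-r^\star\|\le2\sqrt{C_{\mu/\pi}}\,\|\hat Q-Q^\star\|. \tag{6}
$$

The first lemma is a standard least-squares bound. We include the proof because the linear dependence of the squared error on $U$ matters.

**Lemma 1 (Regression with large labels).** *Let $\mathcal F$ be bounded by one. Suppose $|Y|\le U$ with $U\ge1$, and $\mathbb E[|Y|\mid x_0]\le3$. Put $\bar y=\mathbb E[Y\mid x_0]$, and let $\hat h$ be the least-squares fit from $m$ independent observations. If $d\ge\max\{1,\log(\mathcal N(\mathcal F,1/m)/\delta')\}$, then with probability at least $1-\delta'$, every function $y$ satisfies*
$$
\|\hat h-y\|\le c\Bigl\{\inf_{h\in\mathcal F}\|h-y\|+\|\bar y-y\|+\sqrt{Ud/m}\Bigr\}.
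$$

*Proof.* Choose $h_0\in\mathcal F$ whose distance $e_0$ from $\bar y$ is within $1/m$ of the infimum. For $h\in\mathcal F$, let
$$
X_h=(h-Y)^2-(h_0-Y)^2=(h-h_0)(h+h_0-2Y).
$$
Then $|X_h|\le8U$ and $\mathbb EX_h=\|h-\bar y\|^2-e_0^2$. Since $\mathbb E[Y^2\mid x_0]\le3U$,
$$
\mathbb EX_h^2\le32U\|h-h_0\|^2\le64U(\|h-\bar y\|^2+e_0^2).
$$
Let $\bar X_h$ be the sample mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta'$, every $h$ in a smallest $1/m$-net satisfies
$$
\mathbb EX_h\le\bar X_h+\tfrac12(\|h-\bar y\|^2+e_0^2)+cUd/m .
$$
The net point nearest to $\hat h$ has $\bar X_h\le4U/m$. For this point, $\|h-\bar y\|^2\le3e_0^2+cUd/m$. The triangle inequality completes the proof. ∎

For the unit clock, put $M_k=\gamma^{-k}Z_k$. For the ladder clock, put $M_k=Z_k^\alpha$. In both cases $M$ is a nonnegative supermartingale with $M_0=1$ and $\mathbb E[M_1\mid s_1]\le1$; for the ladder clock this is (3). Multiplying $\pi$ by the one-step factor of $M$ gives $\mu$ in the first case, and a sub-probability kernel dominated by $\mu_\alpha$ in the second. Hence, with $x_0\sim\nu_\pi$,
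$$
\mathbb E[M_kh(x_k)^2]\le\bar C\|h\|^2\quad\text{for all }k. \tag{7}
$$

**Lemma 2 (Properties of the clocks).** *For either clock and all $j\ge0$:*

1. *On $\{\sigma_j<\infty\}$, we have $\theta^{-j}Z_{\sigma_j}\le M_{\sigma_j}$.*
2. *If $\sigma_j\le k<\sigma_{j+1}$ and $k\le L$, then $\theta^{-j}\hat Z_k\le e\Lambda^{j+1}$.*
3. *The function $q_j$ has the form $P\varphi$ with $\|\varphi\|_\infty\le1$. So does $A^jh$ when $j\ge1$ and $\|h\|_\infty\le1$.*
4. *For bounded $h$, we have $\|A^jh\|\le\sqrt{\bar CL}\,\|h\|+\theta^{-j}\gamma^L\|h\|_\infty$.*

*Proof.* Parts 1 and 2 are immediate for the unit clock, using (5). For the ladder clock, $Z_{\sigma_j}\ge\underline Z_{\sigma_j}\ge\tau^j$, so $Z_{\sigma_j}^{\alpha-1}\ge\theta^{-j}$. This is part 1. From one tick to the next, $\underline Z$ grows by at most $C_{\mu/\pi}\tau$. In part 2 we therefore have $\hat Z_k\le e\underline Z_k\le e\tau(C_{\mu/\pi}\tau)^j$. The claim follows from $C_{\mu/\pi}\tau/\theta=\Lambda\ge\tau$.

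For part 3, the strong Markov property gives $A^jh(x)=\theta^{-j}\mathbb E_x[Z_{\sigma_j}h(x_{\sigma_j});\sigma_j<\infty]$. The random variables defining $q_j$, and $A^jh$ for $j\ge1$, depend only on $x_1,x_2,\dots$. Take $\varphi$ to be their conditional mean given $s_1$. Part 1 and optional stopping give $\mathbb E[\theta^{-j}Z_{\sigma_j};\sigma_j<\infty\mid s_1]\le1$. Given the path up to a time $k$, the mean of $\sum_{l\ge k}Z_l$ is $HZ_k$. These two facts give $|\varphi|\le1$.

Part 4 is trivial for $j=0$. For $j\ge1$, optional stopping for $Z$ gives
$$
\mathbb E_x[Z_{\sigma_j};L<\sigma_j<\infty]\le\mathbb E_xZ_L=\gamma^L. \tag{8}
$$
On the event $\sigma_j\le L$, apply part 1 and the Cauchy–Schwarz inequality:
$$
\bigl(\mathbb E_x[M_{\sigma_j}|h(x_{\sigma_j})|;\sigma_j\le L]\bigr)^2\le\sum_{k=1}^L\mathbb E_x[M_kh(x_k)^2].
$$
Integrating over $x$ and using (7) proves the claim. ∎

**Lemma 3 (Size and bias of the labels).** *Let $(Y,y)$ be $(Y_j,q_j)$, or $(Y_j[h],A^jh)$ with $j\ge1$ and $\|h\|_\infty\le1$. Put $\bar y(x)=\mathbb E_xY$. Then $|Y|\le eL\Lambda^{j+1}$, $\mathbb E_x|Y|\le e$, and*
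$$
\|\bar y-y\|\le4\theta^{-j}\gamma^L+6\bar CL^{3/2}\|\Delta\|.
$$

*Proof.* The first bound follows from Lemma 2(2). In the two cases, respectively, put
$$
w_k=\frac{Z_k}{H\theta^j}1\{\sigma_j\le k<\sigma_{j+1}\},\qquad w_k=\theta^{-j}Z_k1\{\sigma_j=k\}.
$$
Lemma 2(1) and optional stopping give, for $l\ge0$,
$$
\mathbb E\Bigl[\sum_{k\ge l}w_k\Bigm|x_0,\dots,x_l\Bigr]\le M_l1\{\sigma_j\ge l\}+\theta^{-j}Z_l1\{\sigma_j<l\}. \tag{9}
$$
Taking $l=0$ and using (5) gives $\mathbb E_x|Y|\le e$.

Times $k>L$ contribute at most $\theta^{-j}\gamma^L$ to $y$. This follows from $\mathbb E_xZ_k=\gamma^k$ in the first case and from (8) in the second. For $1\le k\le L$, (5) and $B\ge1$ show that replacing $(Z_k,f)$ by $(\hat Z_k,\hat f)$ changes the $k$th summand by at most $3w_k\sum_{l=1}^k|\Delta(x_l)|$. Exchanging the sums and applying (9) yields
$$
|\bar y-y|(x)\le\theta^{-j}\gamma^L+3\sum_{l=1}^L\mathbb E_x[M_l|\Delta(x_l)|]+3A^jG(x),
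\qquad G=\sum_{l\ge1}(\gamma P\mu)^l|\Delta| .
$$
By Cauchy–Schwarz and (7), each expectation in the sum has norm at most $\sqrt{\bar C}\|\Delta\|$. Also $\|G\|\le H\sqrt{\bar C}\|\Delta\|$ and $\|G\|_\infty\le H/L\le1$. Apply Lemma 2(4) to $G$ and use $H\le L$. ∎

### A.2 Proof of Theorem 2

Both clocks have $\log\Lambda\ge1/H$, so $I\le RL$. There are thus at most $2RL$ calls per round. The claim about $\varepsilon_{\mathcal F}$ is Lemma 2(3).

Consider a regression for a piece of size $j$. Let $\zeta$ be the fitted function minus its target, which is $q_j$ in the first round and $A^j$ applied to the previous fit afterwards. Then $\|\zeta\|_\infty\le2$. Condition on the earlier batches, apply Lemmas 1 and 3, and take a union bound over all calls. With probability at least $1-\delta$, every call satisfies
$$
\|\zeta\|\le c\Bigl\{\sqrt{L\Lambda^{j+1}d/m}+\varepsilon_{\mathcal F}+\bar CL^{3/2}\|\Delta\|+\theta^{-j}/m\Bigr\}.
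$$

Fix $i\le I$, with pieces $j_t$ and errors $\zeta_t$. By (4),
$$
\hat q_i-q_i=\sum_tA^{\,i-j_1-\dots-j_t}\zeta_t .
$$
Apply Lemma 2(4) once to each summand. Since $j_t\le\min\{i,\ i/R+1\}$,
$$
\theta^i\|\hat q_i-q_i\|\le cR\sqrt{\bar CL}\Bigl\{\Lambda\,\theta^i\Lambda^{i/(2R)}\sqrt{Ld/m}+\varepsilon_{\mathcal F}+\bar CL^{3/2}\|\Delta\|+1/m\Bigr\}. \tag{10}
$$

Put $\kappa=\min\{1/2,Rb\}$. We have $\theta=\Lambda^{-b}$ and $1\le\Lambda^{i/R}\le m/d$, so
$$
\theta^i\Lambda^{i/(2R)}\sqrt{d/m}=(\Lambda^{i/R})^{1/2-Rb}\sqrt{d/m}\le(d/m)^\kappa .
$$
The last term of (4) is bounded by $HB\theta^I$, and the choice of $I$ gives
$$
\theta^I=(\Lambda^{-I/R})^{Rb}\le(\Lambda^{-I/R})^\kappa\le(\Lambda d/m)^\kappa .
$$
Finally, (4) implies
$$
\|\hat Q-Q^\star\|\le\|\Delta\|+HB\sum_{i=0}^I\theta^i\|\hat q_i-q_i\|+HB\theta^I .
$$
Summing (10) over at most $2RL$ terms and applying (6) proves the theorem. ∎

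### A.3 Proof of Theorem 3

We have $k_1=1$, and $k_t\ge(1+2\beta_0)k_{t-1}$ for $t<R$. Hence $(1+2\beta_0)^{R-2}\le k_{R-1}<L$, which bounds $R$.

Consider step $t$, with lookahead $j=k_t-k_{t-1}$, previous fit $h\in\mathcal F_0$, and label $Y$. The target $\mathcal T^jh$ lies in $\mathcal F_0$. By (5), $|Y|\le2eV\Lambda^j$, $\mathbb E_x|Y|\le2eV$, and
$$
|\mathbb E_xY-\mathcal T^jh(x)|\le5V\sum_{l\ge0}(\gamma P\mu)^l|\Delta|(x).
$$
Let $\zeta_t$ be the new fit minus $\mathcal T^jh$. Apply Lemma 1 after dividing by $2V$. With probability at least $1-\delta$, for all $t$,
$$
\|\zeta_t\|\le cV\Bigl\{\sqrt{\Lambda^{k_t-k_{t-1}}d/m}+H\sqrt{C_\mu}\,\|\Delta\|\Bigr\}.
$$
Unrolling the iteration gives
$$
\hat Q-Q^\star=\sum_{t=1}^R(\gamma P\mu)^{k_{t-1}}\zeta_t-(\gamma P\mu)^LQ^\star .
$$
The $t$th summand has norm at most $\gamma^{k_{t-1}}\sqrt{C_\mu}\|\zeta_t\|$, and the last term is bounded by $V/m$. Since $\Lambda^{2\beta_0}=\gamma^{-2}$, the schedule satisfies $\gamma^{2k_{t-1}}\Lambda^{k_t-k_{t-1}}\le\Lambda$. Summing and applying (6) proves the theorem. ∎

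## Appendix B: Lower Bound

### B.1 The Construction

Let $\mathcal A_0$ be the support of $\mu$. Fix $a_0\in\mathcal A_0$ and two distinct actions $a_+,a_-\in\mathcal A$. The construction depends on a window length $v\ge1$, a nonempty set $\Omega\subseteq\mathcal A_0^v$ of accepted words, and a number of windows $W\ge1$. Put
$$
p=\pi^{\otimes v}(\Omega),\qquad\theta=\gamma^v\mu^{\otimes v}(\Omega),\qquad K=Wv+1,\qquad N=80n^2,\qquad J=40KT .
$$

**States.** The states form layers $k=0,\dots,K$.

Layer $0$ has two states $(0,z)$, where $z\in\{\pm1\}$ is called the *bit* of the state. We set $g(0,z)=-z$, and $g=0$ on all other layers.

A state of layer $k\ge1$ is $(k,\omega,i,o)$, with an index $i\in[N]$, a sign $o\in\{\pm1\}$, and a word $\omega$ over $\mathcal A_0$. The word is empty for $k=K$ and has length $(Wv-k)\bmod v$ otherwise. The layer has a *key* $\xi_k\in\{\pm1\}^N$, and the bit of the state is $z=o\,\xi_k(i)$.

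**Transitions.** Layer $k\ge1$ leads to layer $k-1$, and layer $0$ leads to layer $K$. From a state with bit $z$, action $a$ determines the next word and bit $z'$ as follows.

- From layer $K$, the next word is empty. We have $z'=z$ if $a=a_+$, and $z'=-z$ otherwise.
- From layers $1,\dots,K-1$, append $a$ to the word, or append $a_0$ if $a\notin\mathcal A_0$. A word that reaches length $v$ is *completed* and then cleared. The transition *erases* if $a\notin\mathcal A_0$ or if it completes a word outside $\Omega$. Otherwise $z'=z$.
- Every transition from layer $0$ erases.

An erasing transition draws $z'$ uniformly. On entering a layer $k'\ge1$, the index $i'$ is drawn uniformly and the sign is set to $o'=z'\xi_{k'}(i')$. Whether a transition erases is visible in the data.

**Function class and oracle.** Each layer $k\ge1$ has an ordered list of $J$ vectors in $\{\pm1\}^N$. The key sits at position $\iota_k$, and the other entries are *decoys*. On layer $k$, a function in $\mathcal F$ has the form
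$$
h\bigl((k,\omega,i,o),a\bigr)=\phi\bigl(\omega,o\,\xi(i),a\bigr),
$$
where $\xi$ is any entry of the list and $\phi$ is any table with values in $[-1,1]$. On layer $0$, it is any function with values in $[-1,1]$. These choices are made separately for each layer.

Every call therefore splits into one minimization per layer. In each layer, the oracle selects the first position that attains the minimum, and then the lexicographically first minimizing table. Deleting an unselected entry does not change its answer.

We draw all keys, decoys, and positions independently and uniformly. The decoys and positions are then independent of the keys and the data.

### B.2 Coverage, Completeness, and the Reward

Let $\rho$ choose the layer uniformly and the letters of the word independently from $\pi$, with letters outside $\mathcal A_0$ replaced by $a_0$. Let it choose the remaining coordinates uniformly. This distribution is stationary under $\pi$ and does not depend on the keys. Drawing the letters from $\mu$ instead gives a stationary distribution $d_\mu$. With $\mu_{\min}=\min_{a\in\mathcal A_0}\mu(a)$, it follows that
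$$
C_{\rm cov}\le C_{\mu/\pi}(\pi_{\min}\mu_{\min})^{-(v-1)},
$$
with equality when $v=1$.

Under any policy started from $\nu_\pi$, the layer stays uniform and each new index is uniform. The probability of any state is thus at most $2\pi_{\min}^{-(v-1)}$ times its $\rho$-probability. Hence $C_\eta\le2\pi_{\min}^{-v}$ for every $\eta$.

The next-state distribution depends only on $(k,\omega,z,a)$, so $\mathcal F$ is transition complete. Counting list entries and tables gives
$$
\log\mathcal N(\mathcal F,1/n)\le K\log J+2(K+1)|\mathcal A|^v\log(3n). \tag{11}
$$

We next compute the reward in layer $K$. The part $\log\pi(a)$ of $f$ contributes $\log\pi(a)$ plus a constant to $Q^\star(s,a)$. The part $-g$ contributes the expected discounted sum of the bits seen in layer $0$ under $\mu$. The first visit to layer $0$ occurs after $K$ steps, and the bit survives until then with probability $\mu^{\otimes v}(\Omega)^W$. After any erasure it has mean zero. Therefore, for $s=(K,\emptyset,i,+1)$,
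$$
r^\star(s,a_+)-r^\star(s,a_-)=\log\frac{\pi(a_+)}{\pi(a_-)}+2\gamma\theta^W\xi_K(i). \tag{12}
$$

### B.3 What the Data and the Oracle Reveal

A *run* is a maximal stretch of an observed trajectory that contains no erasing transition. A run visits each layer at most once. Fix an integer $\ell\ge1$. Call the data $\mathcal D$ *good* if no index occurs twice and every run has at most $\ell$ transitions.

**Lemma 4 (Distant keys are independent).** *Condition on good data.*

1. *The key coordinates $\xi_k(i)$ for which $(k,i)$ was not observed are uniform, and independent of each other and of all other coordinates.*
2. *For $k>\ell$, the key $\xi_k$ is uniform and independent of $(\xi_{k'})_{k'<k-\ell}$.*

*Proof.* The probabilities of initial states, actions, and erasing transitions do not depend on the keys. Each other observed transition contributes to the likelihood a constant times the indicator of one equation. This equation fixes the product $\xi_k(i)\xi_{k-1}(i')$ if $k>1$, and fixes $\xi_1(i)$ if $k=1$. The posterior is thus uniform on the solutions of these equations, which proves part 1.

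Since no index repeats, different runs involve disjoint coordinates and are independent under the posterior. In a run that does not reach layer $0$, the coordinates are determined up to one common uniform sign. A run that meets layer $k>\ell$ contains exactly one coordinate of $\xi_k$, and it meets neither layer $0$ nor any layer below $k-\ell$. This proves part 2. ∎

Define the *censored execution* of the learner as follows. It uses the same data and random seed as the real execution. In round $t$, however, the oracle deletes entry $\iota_k$ from the list of every layer $k>t\ell$. The censored transcript through round $t$ is a function of the data, the seed, the decoys, the positions, and the keys of layers $k\le t\ell$.

**Lemma 5 (Each round advances at most $\ell$ layers).** *Given good data, the real and censored executions differ with probability at most $KT/J=1/40$.*

*Proof.* Layers $k\le\ell$ are never censored. Fix $k>\ell$, and let $t_k$ be the last round in which layer $k$ is censored, so that $t_k\ell<k$. Consider a hybrid execution that is censored as above, except that layer $k$ always uses its full list. Let $E_k$ be the event that this hybrid selects position $\iota_k$ in layer $k$ during rounds $1,\dots,t_k$.

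The calls in these rounds depend only on answers from rounds before $t_k$. The positions selected in layer $k$ are therefore determined by the ordered list of layer $k$ together with the following variables:

- the data and the seed;
- the decoys and positions of the other layers;
- the keys of layers $k'\le(t_k-1)\ell$.

Since $(t_k-1)\ell<k-\ell$, Lemma 4(2) shows that $\xi_k$ is uniform given these variables. It is also independent of the decoys and position of layer $k$. The ordered list of layer $k$ thus consists of independent uniform vectors, and $\iota_k$ remains uniform even after we condition on that list. At most $T$ positions are selected, so $\mathbb P(E_k\mid\mathcal D)\le T/J$.

Now suppose that the real and censored answers first differ in round $t$, and that they differ on layer $k$. Then $k>\ell$ and $t\le t_k$. Before round $t$, the full and censored answers agreed on every layer, so the hybrid for $k$ has the same transcript and submits the same calls in round $t$. Deleting entry $\iota_k$ changes the answer to one of these calls, so the full list selects that entry. Hence $E_k$ occurs. A union bound over $k$ completes the proof. ∎

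**Lemma 6 (Reward error).** *Suppose $Wv\ge R\ell$, and suppose the probability that some run has more than $\ell$ transitions is at most $1/40$. Then, for some fixed choice of keys and lists, with probability at least $0.9$,*
$$
\|\hat r-r^\star\|\ge\tfrac12\gamma\theta^W\sqrt{\pi_{\min}/(K+1)} .
$$

*Proof.* At most $2n$ states are observed, and their indices are independent and uniform. An index repeats with probability at most $2n^2/N=1/40$. The data are therefore good with probability at least $1-2/40$.

Condition on good data, and consider the output $\hat r$ of the censored execution. For $s=(K,\emptyset,i,+1)$, define a guess $\hat\xi(i)\in\{\pm1\}$ as the sign of
$$
\hat r(s,a_+)-\hat r(s,a_-)-\log\{\pi(a_+)/\pi(a_-)\},
$$
with ties resolved as $+1$. Since $K>R\ell$, layer $K$ is censored in every round. By Lemma 4(1), the guesses at the unobserved indices are wrong independently, each with probability $1/2$. There are at least $N-2n\ge39N/40$ such indices. By Hoeffding's inequality, fewer than $N/4$ guesses are wrong with probability at most $e^{-N/10}<1/40$.

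By (12), a wrong guess forces
$$
\sum_a\pi(a)\{\hat r(s,a)-r^\star(s,a)\}^2\ge2\pi_{\min}\gamma^2\theta^{2W}.
$$
Each of these states has $\rho$-mass $1/\{2N(K+1)\}$, so $N/4$ wrong guesses give the stated error.

Lemma 5 transfers the conclusion to the real execution. The total failure probability is at most $4/40$. This bound holds on average over the keys and lists, and hence for some fixed choice of them. ∎

### B.4 Proof of Theorem 4

**Part (b).** Take $v=1$, $\Omega=\mathcal A_0$, $\ell=1$, and $W=R$. Then $\theta=\gamma$, $K=R+1$, and no run has more than one transition. Lemma 6 and Section B.2 give the claim.

**Part (a).** We first choose the accepted words. Let
$$
\psi(\lambda)=\sum_{a\in\mathcal A_0}\pi(a)\{\gamma\mu(a)/\pi(a)\}^\lambda .
$$
Since $\beta<1/2$, continuity and (3) give $\psi(\alpha)=1$. Thus $\mu_\alpha(a)=\pi(a)\{\gamma\mu(a)/\pi(a)\}^\alpha$ exactly. The function $\psi$ is convex and $\psi(1)=\gamma<1$, so
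$$
\varsigma:=\psi'(\alpha)=\sum_{a\in\mathcal A_0}\mu_\alpha(a)\log\frac{\gamma\mu(a)}{\pi(a)}>0 .
$$
For $\omega\in\mathcal A_0^v$, let $Z(\omega)$ be the product of $\gamma\mu(a)/\pi(a)$ over its letters. Define
$$
\Omega=\bigl\{\omega\in\mathcal A_0^v:\ |\log Z(\omega)-\varsigma v|\le v^{2/3}\bigr\}.
$$
Chebyshev's inequality gives $\mu_\alpha^{\otimes v}(\Omega)\to1$ as $v\to\infty$. Changing measure,
$$
p=\sum_{\omega\in\Omega}\mu_\alpha^{\otimes v}(\omega)Z(\omega)^{-\alpha}=e^{-\alpha\varsigma v+o(v)},\qquad
\theta=\sum_{\omega\in\Omega}\mu_\alpha^{\otimes v}(\omega)Z(\omega)^{1-\alpha}=e^{-(\alpha-1)\varsigma v+o(v)} .
$$
Hence $\log\theta/\log p\to(\alpha-1)/\alpha=\beta$. Fix $v$, independently of $n$, such that $0<p<1$ and $\log\theta/\log p\le b$.

For an anchor normalization, take instead $v=1$ and $\Omega=\mathcal A_0$. Then $\log\theta/\log p=\beta$ exactly, and $C_{\rm cov}=C_{\mu/\pi}$.

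Now set
$$
j=\left\lceil\frac{\log(40n)}{\log(1/p)}\right\rceil,\qquad\ell=(j+1)v,\qquad W=R(j+1).
$$
A run with more than $\ell$ transitions reaches the start of a window within $v$ transitions. It then contains $j$ consecutive complete windows whose actions all form words in $\Omega$. The observed actions are independent draws from $\pi$. A union bound over the at most $n$ starting times shows that such a run occurs with probability at most $np^j\le1/40$, whatever the trajectory lengths.

Since $Wv=R\ell$, Lemma 6 applies. Moreover,
$$
\theta^W\ge\theta^{2R}(40n)^{-R\log\theta/\log p}\ge\theta^{2R}(40n)^{-Rb},
$$
and $K=O(\log n)$. This gives the error bound. The coverage and entropy bounds follow from Section B.2 and (11). ∎

## Appendix C: Proof of Theorem 1

**Attainability.** Run Algorithm 1 with $\hat u=u^\star$, $B=1+\log(1/\pi_{\min})$, and the ladder clock. Take
$$
L=\lceil H\log n\rceil,\qquad m=\lfloor n/(RL)\rfloor,\qquad\tau=e^{\sqrt{\log n}},\qquad d=C\log^2n+\log(40R^2L).
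$$
For large $n$, Theorem 2 applies with $\delta=0.1$ on every $C$-regular instance, and the number of calls is at most $n$. We have $\varepsilon_{\mathcal F}=0$, $\Lambda=n^{o(1)}$, $d/m=n^{-1+o(1)}$, and
$$
b=\frac{(\alpha-1)\log\tau}{\alpha\log\tau+\log C_{\mu/\pi}}\longrightarrow\beta .
$$
The error is thus at most $n^{-\min\{1/2,R\beta\}+o(1)}$, uniformly over these instances.

**No exponent above $1/2$ is attainable.** Consider three states $s_\circ,y_{+1},y_{-1}$, with $g(y_z)=-z$ and $g(s_\circ)=0$. Both states $y_z$ lead to $s_\circ$. From $s_\circ$, action $a$ leads to $y_z$ with probability $\{1+\epsilon z\chi(a)\}/2$, where
$$
\chi(a)=1\{a=a_+\}-\pi(a_+),\qquad\epsilon=\pm\frac1{4\sqrt n}.
$$
Take $\rho=(1/2,1/4,1/4)$, which is stationary under $\pi$ for both signs of $\epsilon$. Let $\mathcal F$ contain all functions bounded by one. Both instances are $C$-regular for a fixed $C$, and they share the same oracle. By (1),
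$$
r^\star(s_\circ,a_+)-r^\star(s_\circ,a_-)=\log\{\pi(a_+)/\pi(a_-)\}+\gamma\epsilon .
$$
The KL divergence between the two laws of the data is at most $3n\epsilon^2=3/16$. By Pinsker's inequality, any learner gets the sign of $\epsilon$ wrong with probability at least $1/3$ on one of the instances. A wrong sign forces $\|\hat r-r^\star\|\ge\gamma|\epsilon|\sqrt{\pi_{\min}}/2$, which is of order $n^{-1/2}$.

**No exponent above $R\beta$ is attainable.** It remains to consider $R\beta<\kappa\le1/2$. Then $\beta<1/2$. Choose $b\in(\beta,\kappa/R)$ and apply Theorem 4(a) with $T=n$. The resulting instances are $C$-regular for a constant $C$ that does not depend on $n$. For large $n$, the error on them exceeds $n^{-\kappa}$ with probability at least $0.9$. ∎
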